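\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mck}{\mathcal{K}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mcq}{\mathcal{Q}}
\newcommand{\mfp}{\mathfrak{P}}
\newcommand{\mfi}{\mathfrak{I}}
\newcommand{\mbbn}{\mathbb{N}}
\newcommand{\mbbr}{\mathbb{R}}
\newcommand{\mbbz}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Optimal nonsynchronous sampling for a nonrandom drift:\\ a sharp lower bound and a devil's staircase}
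\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
We consider a two-dimensional diffusion process with smooth, nonrandom and uniformly elliptic coefficients. Each component is observed at its own times, which are independent of the process.
To first order, the Fisher information on the drift is that of the continuous record. We determine the smallest possible second-order loss, in a given direction of the parameter, over all sampling schemes with a given total number of observations.
Nonsynchronous sampling can reduce the loss of the best synchronous scheme by a factor arbitrarily close to four, and by no more.
The optimal schemes depend on the sign of a local correlation. Where it is negative, one may repeat a finite pattern that ends with a simultaneous observation.
Where it is positive, it is optimal to interlace the observations along a rotation of the circle, and all optimal schemes give the same local share of the observations to each component.
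For analytic coefficients this share is either constant or a complete devil's staircase in time: it is continuous, it stays at every intermediate rational value for a positive time, and it is locally constant outside a set of Hausdorff dimension zero.

~

\noindent
{\bf Keywords.}
devil's staircase; diffusion processes; drift estimation; Fisher information; nonsynchronous observations; optimal design

\section{Introduction}

Let $W$ be a two-dimensional standard Wiener process on a probability space $(\Omega,\mathcal{F},P)$, and let $X=(X^1,X^2)$ solve
\begin{equation}\label{SDE}
dX_t=\mu_t(\theta)dt+b_t(\sigma)dW_t,\quad X_0=x_0,
\end{equation}
where $\mu_t(\theta)\in\mbbr^2$ and $b_t(\sigma)\in\mbbr^{2\times 2}$ are deterministic, and the true parameter is $(\sigma_0,\theta_0)$.
Each component is recorded at its own times in $[0,T_n]$. In total $n$ observations are available, and $h_n=T_n/n\to0$.
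We ask how much information on $\theta$ such data can carry, and which observation times carry the most.

Nonsynchronous data have mostly been studied for the sake of covariation, as in Hayashi and Yoshida~\cite{HY}.
On a fixed time interval, Ogihara and Yoshida~\cite{OY} developed quasi-likelihood inference for $\sigma$, and Ogihara~\cite{O15} proved its efficiency.
The drift was treated by Ogihara~\cite{O22}. For the model (\ref{SDE}) with $T_n\to\infty$, he proved local asymptotic normality and constructed an efficient estimator of $\theta$ with asymptotic variance $\Gamma_2^{-1}$.
Ogihara and Ueno~\cite{OUeno} derived optimal tests in this model, and Ogihara and Uehara~\cite{OUehara} studied the quasi-likelihood under L\'evy noise.
These works take the sampling scheme as given. Their matrix $\Gamma_2$ involves limits of functionals of the scheme, so one may hope to increase it by choosing the scheme well.
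This is not possible: the matrix $\Gamma_2$ of~\cite{O22} always equals the information of the continuous record (Remark~\ref{A5-remark}). The effect of the scheme appears at the relative order $h_n^2$.

For a scalar process, minimizing this term is the design problem of Sacks and Ylvisaker~\cite{SY}. Its solution is to sample at the quantiles of an explicit density, which is as smooth as the coefficients allow wherever it is positive.
Dette, Konstantinou, and Zhigljavsky~\cite{DKZ} constructed designs by approximating the continuous-time estimator. Schorning and Dette~\cite{SD} extended this approach to two correlated Brownian motions observed at common times.
We know of no result that optimizes over separate times for correlated components.

In this work, we solve this problem for the model (\ref{SDE}), assuming uniform ellipticity and one derivative in time.
Theorem~\ref{bound-thm} gives the sharp lower bound for the loss of information in a fixed direction of the parameter. It applies to all schemes independent of $X$, with no condition on mesh, stationarity or mixing.
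The bound involves a function $\kappa$ of a $2\times2$ matrix $Q_t$, and our main contribution is the analysis of $\kappa$.
When the off-diagonal element of $Q_t$ is positive, Theorem~\ref{kappa-thm} evaluates $\kappa$ and identifies the optimal order of the observations.
Theorem~\ref{share-thm} shows that every optimal scheme must then give a definite share $x(Q_t)$ of its observations near time $t$ to $X^1$.
Theorem~\ref{stair-thm} shows that $t\mapsto x(Q_t)$ is a complete devil's staircase if $Q_t$ is analytic and the share is not constant.
Thus a trigonometric drift with a constant diffusion coefficient can force the optimal sampling densities to involve a Cantor-type function (Example~\ref{stair-example}).

The difficulty is that the two partitions interact, and that their interlacing is one of the unknowns.
We reduce the problem to the ground states of a chain with cubic energy and two types of bonds.
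Our treatment of this chain borrows from the theory of the Frenkel--Kontorova model: exchange arguments at crossings (Aubry and Le Daeron~\cite{AL}), corners of the minimal energy at rational frequencies (Mather~\cite{Mather}), and the use of exponential decay to obtain dimension zero (MacKay~\cite{MacKay}).
Complete staircases were found in solvable models by Bak and Bruinsma~\cite{BB} and Aubry~\cite{Aubry}. Rotation sequences are also optimal in queueing (Hajek~\cite{Hajek}) and in scheduling the observations of a scalar Kalman filter (Dance and Silander~\cite{DS}). The gain from staggering two uniform quantizers is familiar in source coding (Vaishampayan~\cite{Vai}).
Those results do not cover our problem, in which both partitions can be deformed and the weights of the estimator need not be monotone. The new steps are the threshold property in Lemma~\ref{stable-lemma}(d) and the reduction in Proposition~\ref{reduction-prop}.

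Section~\ref{main-section} describes the setting and states the results, followed by two examples.
Section~\ref{proofs-section} contains the proofs. We prove the lower bound in Section~\ref{bound-proof-subsection}, study the chain in Section~\ref{energy-subsection}, evaluate $\kappa$ in Section~\ref{kappa-subsection}, and establish the staircase in Section~\ref{stair-subsection}.
The remaining proofs are in Section~\ref{rest-subsection}, and two analytic lemmas are in the Appendix.

\section{Main results}\label{main-section}

\subsection{Settings}

We assume $T_n\geq1$ and $h_n=T_n/n\to0$. Both a fixed $T_n$ and $T_n\to\infty$ are allowed.
A \emph{scheme} $\Pi$ consists of times $0=S_0^l<S_1^l<\dots<S_{M_l}^l=T_n$ for $l\in\{1,2\}$, and we observe $\Pi$ and $\{X^l_{S_i^l}\}_{i,l}$.
Let $I_i^l=(S_{i-1}^l,S_i^l]$ and $M=M_1+M_2$. The scheme is \emph{synchronous} if its two partitions coincide.
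Let $\mfp_n$ be the class of random schemes that are independent of $W$, have a law free of the parameters, and satisfy $E[M]\leq n$.

Fix a direction $u$ in the space of $\theta$, and set
\[
\Sigma_t=b_tb_t^\top(\sigma_0),\qquad \nu_t=\partial_\theta\mu_t(\theta_0)u,\qquad g_t=\Sigma_t^{-1}\nu_t .
\]
We suppose that $\partial_\theta\mu_t(\theta)$ is continuous in $(t,\theta)$, and we make the following assumption.
\begin{description}
\item[Assumption (C).] The function $g$ is continuously differentiable. The functions $\Sigma_t$, $\Sigma_t^{-1}$ and $\dot g_t=dg_t/dt$ are bounded and uniformly continuous on $[0,\infty)$.
\end{description}
The conditions on $\Sigma_t$ are contained in Assumption (A1) of~\cite{O22}. The condition on $\dot g_t$ is additional.

Given $\Pi$, the observed increments are Gaussian. Let $S(\Pi)$ be their covariance matrix, and let $V(\Pi)$ be the vector with elements $\int_{I_i^l}\nu_t^ldt$. Define
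\[
\mci(\Pi)=V(\Pi)^\top S(\Pi)^{-1}V(\Pi),\qquad \mci_n^c=\int_0^{T_n}\nu_t^\top\Sigma_t^{-1}\nu_tdt,\qquad \mcl(\Pi)=\mci_n^c-\mci(\Pi).
\]
The Fisher information in the direction $u$ is $E[\mci(\Pi)]$ for the data and $\mci_n^c$ for the continuous record. We call $\mcl(\Pi)$ the \emph{loss}.
The scores for $\theta$ and $\sigma$ are orthogonal, so these quantities are the same whether or not $\sigma$ is known.

\begin{remark}\label{A5-remark}
Let $G=\{|I_i^1\cap I_j^2||I_i^1|^{-1/2}|I_j^2|^{-1/2}\}_{i,j}$ and $\mfi_l=(|I_i^l|^{1/2})_i$.
Assumption (A5) of~\cite{O22} requires that localized versions of $\mfi_1^\top(GG^\top)^p\mfi_1$, $\mfi_1^\top(GG^\top)^pG\mfi_2$ and $\mfi_2^\top(G^\top G)^p\mfi_2$ have limits $f_p^{1,1}$, $f_p^{1,2}$ and $f_p^{2,2}$ per unit time.
We have $G\mfi_2=\mfi_1$ and $G^\top\mfi_1=\mfi_2$, so each of these functionals is a sum of lengths of consecutive intervals.
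Hence (A5) holds whenever the mesh tends to zero in probability, and all the limits equal one.
Summing the geometric series in the definition of $\Gamma_2$ gives $u^\top\Gamma_2u=\lim_n\mci_n^c/T_n$.
\end{remark}

\subsection{Lower bound for the loss of information}

Let $Q_t={\rm diag}(\dot g_t)\Sigma_t{\rm diag}(\dot g_t)$.
Let $\mcq$ be the set of $2\times2$ matrices that are either positive definite, or diagonal and nonnegative. Under (C), the matrices $Q_t$ lie in a compact subset of $\mcq$. For $Q\in\mcq$ we write
\[
Q=\begin{pmatrix}A&C\\ C&B\end{pmatrix},\qquad \Lambda=\Lambda(Q)=A+B+2C,\qquad \Delta=AB-C^2 .
\]
A \emph{pattern} of length $L$ consists of two partitions of $[0,L]$, into $M_1$ and $M_2$ intervals, and two real functions $y^1,y^2$ such that $y^l$ is constant on each interval of the $l$-th partition. Its cost is
\[
\mcc_Q=\int_0^Le_t^\top Qe_tdt,\qquad e_t=(t-y_t^1,\,t-y_t^2)^\top .
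\]
We translate or rescale a pattern by applying the same map to $t$, $y^1$ and $y^2$. With $M=M_1+M_2$, let
\[
\kappa(Q)=\inf_{\rm patterns}\frac{M^2\mcc_Q}{L^3},\qquad
\bar\kappa_n=\bigg(\frac1{T_n}\int_0^{T_n}\kappa(Q_t)^{1/3}dt\bigg)^3 .
\]

\begin{theorem}\label{bound-thm}
Assume (C). Then, as $n\to\infty$,
\begin{equation}\label{bound}
\inf_{\Pi\in\mfp_n}E[\mcl(\Pi)]=T_nh_n^2(\bar\kappa_n+o(1)),
\end{equation}
and the right-hand side is attained by deterministic schemes.
For the infimum over synchronous schemes, the same holds with $\Lambda(Q)/3$ in place of $\kappa(Q)$. Moreover,
\begin{equation}\label{four}
\Lambda(Q)/12\leq\kappa(Q)\leq\Lambda(Q)/3 .
\end{equation}
\end{theorem}

The synchronous statement is the vector form of the result of Sacks and Ylvisaker~\cite{SY}. For a linear drift, the theorem gives a bound for all estimators and all schemes at once.

\begin{corollary}\label{risk-cor}
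Assume (C). Let $\mu_t(\theta)=\theta\nu_t$ with $\theta\in\mbbr$, let $\sigma_0$ be known, and suppose that $\mci_n^c/T_n\to\Gamma_2\in(0,\infty)$. Then
\[
\inf_{\Pi\in\mfp_n}\inf_{\hat\theta}\sup_{\theta\in\mbbr}E_\theta[(\hat\theta-\theta)^2]
=\frac1{\mci_n^c}\bigg(1+\frac{\bar\kappa_n+o(1)}{\Gamma_2}h_n^2\bigg).
\]
\end{corollary}

For a nonlinear drift, our results concern the Fisher information only.
As usual in design theory, the optimal schemes may depend on $(\sigma_0,\theta_0)$ and $u$. Their intensities generally vary in time, whereas~\cite{O22} assumes constant intensities.

\subsection{Optimal sampling schemes}

We first describe the case $C\leq0$.

\begin{proposition}\label{negative-prop}
Let $Q$ be positive definite. If $C=0$, then $\kappa(Q)=(A^{1/3}+B^{1/3})^3/12$.
If $C<0$, then the infimum defining $\kappa(Q)$ is attained by a pattern with $M\leq3(1+A/|C|)\sqrt{B\Lambda/\Delta}$.
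\end{proposition}

Thus for $C<0$ it is optimal to repeat a finite pattern, observing both components at the end of each copy.

Let $\mcq_+$ be the set of positive definite $Q$ with $C>0$. For $Q\in\mcq_+$, set
\[
\alpha_1=\frac{A^2}{12(A+C)},\quad \alpha_2=\frac{B^2}{12(B+C)},\quad \beta=\frac{C\Delta}{3(A+C)(B+C)},\quad U(z)=\beta z^3-z .
\]
Let $m_1,m_2$ be coprime positive integers and $N=m_1+m_2$. The \emph{rotation word} $(\iota_k)_{k\in\mbbz}$ is defined by $\iota_k=1$ if the residue of $km_2$ modulo $N$ lies in $\{0,\dots,m_1-1\}$, and $\iota_k=2$ otherwise. Let
\begin{equation}\label{f-def}
f_Q\Big(\frac{m_1}N\Big)=\frac1N\min\bigg\{\sum_{\iota_k=1}\big(\alpha_1(z_{k+1}-z_k)^3+U(z_{k+1})-U(z_k)\big)+\sum_{\iota_k=2}\alpha_2(z_k-z_{k+1})^3\bigg\}.
\end{equation}
The sums run over one period. The minimum is over $N$-periodic real sequences with $z_{k+1}\geq z_k$ when $\iota_k=1$, and $z_{k+1}\leq z_k$ when $\iota_k=2$.

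\begin{theorem}\label{kappa-thm}
Let $Q\in\mcq_+$.
\begin{enumerate}
\item The function $f_Q$ extends to a continuous, strictly convex function on $[0,1]$ that vanishes at $0$ and $1$. Its minimum point $x(Q)\in(0,1)$ is continuous in $Q$, and
\[
\kappa(Q)=\frac4{27f_Q(x(Q))^2}.
\]
\item For all coprime $m_1,m_2$, there is a periodic pattern in which the components are observed in the order $(\iota_k)$, never simultaneously, and for which $M^2\mcc_Q/L^3$ tends to $4/(27f_Q(m_1/N)^2)$ as the number of periods grows.
\end{enumerate}
\end{theorem}

The next theorem shows that the share $x(Q_t)$ is forced. Let $x_1(Q)=x(Q)$ and $x_2(Q)=1-x(Q)$.

\begin{theorem}\label{share-thm}
Assume (C) and $\liminf_n\bar\kappa_n>0$. Let $\Pi_n\in\mfp_n$ satisfy $E[\mcl(\Pi_n)]=T_nh_n^2(\bar\kappa_n+o(1))$.
Let $\varphi$ be bounded and uniformly continuous on $[0,\infty)$, and suppose that $\{Q_t;\varphi(t)\neq0\}$ lies in a compact subset of $\mcq_+$. Then, for $l\in\{1,2\}$,
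\[
\frac1nE\bigg[\sum_{i=1}^{M_l}\varphi(S_i^l)\bigg]-\frac{\int_0^{T_n}\varphi(t)x_l(Q_t)\kappa(Q_t)^{1/3}dt}{\int_0^{T_n}\kappa(Q_t)^{1/3}dt}\to0 .
\]
\end{theorem}

\begin{theorem}\label{stair-thm}
\begin{enumerate}
\item For every $Q\in\mcq_+$, the function $f_Q$ has a corner at every rational point of $(0,1)$.
\item Let $t\mapsto Q_t$ be a real analytic map from an open interval $I$ into $\mcq_+$, and suppose that $x(Q_t)$ is not constant.
Then there is a relatively closed set $Z\subset I$ of Hausdorff dimension zero such that $x(Q_t)$ is rational and locally constant on $I\setminus Z$.
Every rational number strictly between $\inf_Ix(Q_t)$ and $\sup_Ix(Q_t)$ is taken on an interval of positive length.
\end{enumerate}
\end{theorem}

\subsection{Examples}\label{example-subsection}

In both examples, $\Sigma_t=\Sigma$ is constant, with unit diagonal and off-diagonal element $\rho\in(0,1)$, and $\mu_t(\theta)=\theta\nu_t$ is periodic in $t$.

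\begin{example}\label{four-example}
Let $\nu_t=(\sin t,\sin t)^\top$. Then $A=B$ and $C=\rho A$ for every $t$. For $Q\in\mcq_+$ with $A=B$, we have
\begin{equation}\label{symmetric}
x(Q)=1/2,\qquad \kappa(Q)=(2A-C)/3,
\end{equation}
and it is optimal to observe the two components alternately at locally equal spacings.
The loss of the best synchronous scheme is larger by the factor $(2+2\rho)/(2-\rho)$. This factor tends to $4$ as $\rho\to1$, so the constant $12$ in (\ref{four}) is sharp even within this family.
\end{example}

\begin{example}\label{stair-example}
Let $\nu_t=\Sigma(\sin t,-\cos t)^\top$. Then
\[
Q_t=\begin{pmatrix}\cos^2t&\rho\sin t\cos t\\ \rho\sin t\cos t&\sin^2t\end{pmatrix},
\]
which belongs to $\mcq_+$ for $0<t<\pi/2$. We have $x(Q_t)\to1$ as $t\downarrow0$, and $x(Q_t)\to0$ as $t\uparrow\pi/2$.
By Theorems~\ref{share-thm} and~\ref{stair-thm}, in every asymptotically optimal scheme the ratio of the two limiting sampling intensities stays at \emph{each} positive rational number on some interval of phases.
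The intervals of constancy fill $(0,\pi/2)$ up to a set of dimension zero.
This holds however small $\rho>0$ is, whereas for $\rho=0$ the optimal ratio is the smooth function $(\cot t)^{2/3}$.
\end{example}

\section{Proofs}\label{proofs-section}

\subsection{Preliminary results}

We denote by $K>0$ and $\lambda\in(0,1)$ constants that may change from line to line.

Consider the inner product $\int_0^{T_n}\phi_t^\top\Sigma_t\psi_tdt$ on $\mbbr^2$-valued functions.
The matrix $S(\Pi)$ is the Gram matrix of the functions $(1_{I_i^1},0)^\top$ and $(0,1_{I_j^2})^\top$, and $V(\Pi)$ lists their inner products with $g$.
Hence $\mci(\Pi)$ is the squared norm of the projection of $g$ on their span, and, as in~\cite{SY},
\begin{equation}\label{projection}
\mcl(\Pi)=\min_\phi\int_0^{T_n}(g_t-\phi_t)^\top\Sigma_t(g_t-\phi_t)dt,
\end{equation}
where $\phi^l$ is constant on each $I_i^l$. In particular, adding observations cannot increase the loss.

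\begin{lemma}\label{basic-lemma}
The inequalities (\ref{four}) hold, and $\kappa$ is continuous on $\mcq$.
Suppose that $\Sigma$ is constant and $g$ is affine on an interval of length $L$. Then every scheme on this interval has loss at least $\kappa(Q)L^3/M^2$, and every synchronous scheme has loss at least $\Lambda L^3/(3M^2)$.
\end{lemma}

\begin{proof}
Let $J$ be an interval of the common refinement of the two partitions. It contributes at least $\Lambda|J|^3/12$ to $\mcc_Q$, and also to (\ref{projection}) when $\Sigma$ is constant and $g$ is affine.
There are at most $M$ such intervals, and $M/2$ in the synchronous case. This gives the lower bound in (\ref{four}) and the synchronous bound. The pattern with $M_1=M_2=1$ and $y^1=y^2=L/2$ gives the upper bound.

If $Q={\rm diag}(A,0)$, taking $M_2=1$ and $M_1\to\infty$ shows that $\kappa(Q)=\Lambda/12$, and similarly for ${\rm diag}(0,B)$.
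Being an infimum of linear functions, $\kappa$ is concave and upper semicontinuous. It is therefore continuous at positive definite matrices, and (\ref{four}) gives continuity at the singular diagonal matrices.

If $\dot g^1\dot g^2\neq0$, the substitution $\phi^l=g_0^l+\dot g^ly^l$ turns the integral in (\ref{projection}) into $\mcc_Q$. Otherwise $\kappa(Q)=\Lambda/12$, and the first paragraph applies.
\end{proof}

For $\eta\in(0,1)$, divide $[0,T_n]$ into cells $[t_k,t_{k+1}]$ of equal length $\eta_n\in[\eta/2,\eta]$.
If both partitions of a scheme contain all $t_k$, let $\mcl_k$ be the loss on the $k$-th cell when $\Sigma_t$ and $g_t$ are replaced by $\Sigma_{t_k}$ and $g_{t_k}+(t-t_k)\dot g_{t_k}$.
Let $\omega$ be a modulus of continuity of $(\Sigma_t,\dot g_t)$.

\begin{lemma}\label{freeze-lemma}
Assume (C). If both partitions of $\Pi$ contain all $t_k$ and have mesh at most $r$, then
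\[
\bigg|\mcl(\Pi)^{1/2}-\Big(\sum_k\mcl_k\Big)^{1/2}\bigg|\leq K\omega(\eta)r\sqrt{T_n}.
\]
\end{lemma}

\begin{proof}
Within each cell, the difference between $g$ and its replacement has derivative at most $\omega(\eta)$. Its distance from the step functions is therefore at most $K\omega(\eta)r\sqrt{T_n}$.
The replacement of $\Sigma_t$ multiplies norms by $1+O(\omega(\eta))$, and the distances in question are at most $Kr\sqrt{T_n}$.
\end{proof}

\subsection{Proof of the lower bound}\label{bound-proof-subsection}

\noindent{\bf Proof of Theorem~\ref{bound-thm}.}
Fix $\gamma,\eta\in(0,1)$ and write $\kappa_k=\kappa(Q_{t_k})$.
Given $\Pi\in\mfp_n$, add to both partitions all $t_k$ and a grid of mesh $h_n/\gamma$. For large $n$, this adds at most $3\gamma n$ intervals.
Let $M_{l,k}$ be the number of intervals of the $l$-th refined partition in the $k$-th cell.
Lemma~\ref{basic-lemma} and the inequalities of Jensen and H\"older give
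\begin{equation}\label{holder}
\sum_kE[\mcl_k]\geq\sum_k\frac{\kappa_k\eta_n^3}{E[M_{1,k}+M_{2,k}]^2}\geq\frac{(\sum_k\kappa_k^{1/3}\eta_n)^3}{(1+3\gamma)^2n^2}.
\end{equation}
By Lemma~\ref{freeze-lemma},
\begin{equation}\label{unfreeze}
E[\mcl(\Pi)]^{1/2}\geq\Big(\sum_kE[\mcl_k]\Big)^{1/2}-K\omega(\eta)\gamma^{-1}h_n\sqrt{T_n}.
\end{equation}
The function $\kappa(Q_t)^{1/3}$ is bounded and uniformly continuous, and $T_n^3/n^2=T_nh_n^2$. Letting $n\to\infty$, $\eta\to0$ and $\gamma\to0$ in this order proves the lower bound in (\ref{bound}).

For the upper bound, fix $\gamma>0$. By compactness, there is a finite set of patterns such that, for each $t$, one of them satisfies $M^2\mcc_{Q_t}/L^3\leq\kappa(Q_t)+\gamma$.
Let $a_k=(\kappa_k+\gamma)^{1/3}$ and $n_k=na_k/\sum_ja_j$. Fill the $k$-th cell with $\lfloor n_k/M\rfloor$ equal copies of the pattern chosen for $t_k$, where $M$ is the size of that pattern.
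The resulting scheme belongs to $\mfp_n$. Since $\min_kn_k\to\infty$,
\[
\sum_k\mcl_k\leq(1+o(1))\sum_k\frac{a_k^3\eta_n^3}{n_k^2}=(1+o(1))\frac{(\sum_ka_k\eta_n)^3}{n^2}.
\]
For large $n$ the mesh is at most $K_\gamma h_n$, with $K_\gamma$ independent of $\eta$. We conclude by Lemma~\ref{freeze-lemma}, taking the limits in the same order.
The synchronous case is proved in the same way, using only the pattern with $M_1=M_2=1$.
\qed

\subsection{A discrete energy and its minimizers}\label{energy-subsection}

In Sections~\ref{energy-subsection}--\ref{stair-subsection}, $Q$ belongs to $\mcq_+$, so that $\alpha_1,\alpha_2,\beta>0$.

An \emph{arrow} $a\to b$ is a pair of real numbers together with a type: \emph{up}, which requires $a\leq b$, or \emph{down}, which requires $a\geq b$. Its length is $|b-a|$, and its energy is
\[
\alpha_1(b-a)^3+U(b)-U(a)\quad\mbox{(up)},\qquad\alpha_2(a-b)^3\quad\mbox{(down)}.
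\]
A finite collection of arrows, with repetitions allowed, has a total energy $\mce$ and a \emph{count} $v=(m_1,m_2)\in\mbbz_+^2$ of up and down arrows. We write $|v|=m_1+m_2$.
Its \emph{boundary} is the signed measure with mass $1$ at each end point and mass $-1$ at each starting point.
The collection is \emph{closed} if its boundary vanishes, that is, if it is a union of cycles.
Let $\Psi(v)$ be the infimum of the energy over closed collections with count $v$. Clearly $\Psi$ is subadditive, and it vanishes on the axes.

We use two symmetries. \emph{Reversal} replaces $a\to b$ by $-b\to-a$, and preserves type and energy.
The map $z\mapsto-z$ exchanges the two types. If we also exchange $\alpha_1$ and $\alpha_2$, it changes the energy of a collection only by a function of its boundary.

A finite union of cycles and two-sided infinite paths of arrows is called \emph{stable} if
\begin{itemize}
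\item all lengths are positive, and there is no infinite run of arrows of one type;
\item the energy cannot be lowered by replacing finitely many arrows with a collection having the same count and the same boundary.
\end{itemize}
A \emph{peak} is a vertex where an up arrow is followed by a down arrow, and a \emph{trough} is a vertex where the opposite happens. Both are called \emph{turning points}.

\begin{lemma}\label{stable-lemma}
A stable family has the following properties.
\begin{itemize}
\item[(a)] Consecutive arrows of the same type have equal lengths. At a turning point $z$ between an up arrow of length $\delta$ and a down arrow of length $\ve$,
\begin{equation}\label{EL}
3\alpha_1\delta^2+3\alpha_2\ve^2+3\beta z^2=1 .
\end{equation}
\item[(b)] In the same notation, $z\leq(\delta+\ve)/2$ at a peak, and $z\geq-(\delta+\ve)/2$ at a trough.
\item[(c)] If $a\to b$ and $a'\to b'$ have the same type, then $a<a'$ if and only if $b<b'$.
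\item[(d)] Every up arrow starts strictly below the starting point of every down arrow, and ends strictly above the end point of every down arrow.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Define the \emph{momentum} of an arrow at either of its extremities $z$ to be $3\alpha_1\delta^2+3\beta z^2-1$ for an up arrow of length $\delta$, and $-3\alpha_2\ve^2$ for a down arrow of length $\ve$.
The derivative of the energy in the end point is the momentum there. The derivative in the starting point is minus the momentum there.
We may move the junction between any arrow ending at $z$ and any arrow starting at $z$. Hence all arrows that start or end at $z$ have the same momentum at $z$. This gives (a).

(b) At a peak, performing the down step before the up step changes the energy by $-3\beta\delta\ve(2z-\delta-\ve)$.
At a trough, the opposite exchange changes it by $3\beta\delta\ve(2z+\delta+\ve)$. Both changes must be nonnegative.

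(c) Equality of momenta shows that $a=a'$ if and only if $b=b'$.
If $a<a'$ and $b>b'$, then one arrow lies strictly inside the other. Replace them by $a\to b'$ and $a'\to b$.
The terms involving $U$ and the sum of the lengths are unchanged, while the sum of the cubed lengths decreases. This is impossible.

(d) By reversal, it suffices to treat starting points. Suppose that an up arrow starts at $a$, a down arrow starts at $a'$, and $d=a-a'\geq0$.
Follow the first arrow to the next peak $P$. Let $\delta$ be the length of the up arrows on the way, and $\ve$ the length of the down arrow leaving $P$.
Follow the second arrow to the next trough $R$. Let $\ve'$ be the length of the down arrows on the way, and $\delta'$ the length of the up arrow leaving $R$.
Then $P\geq a+\delta$ and $R\leq a'-\ve'$, so (b) gives
\begin{equation}\label{order}
2a\leq\ve-\delta,\qquad2a'\geq\ve'-\delta'.
\end{equation}
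We claim that at least one of the following holds:
\[
{\rm(I)}\quad\ve-\ve'\geq d\ \mbox{ and }\ P+a'>0;\qquad\qquad{\rm(II)}\quad\delta'-\delta\geq d\ \mbox{ and }\ R+a<0 .
\]
Note that $P+a'>R+a$.
If $P+a'\leq0$, then $-2a'\geq\delta+d$, so $\delta'>\delta+d$ by (\ref{order}), and (II) holds.
If $R+a\geq0$, then $2a\geq\ve'+d$, so $\ve>\ve'+d$ by (\ref{order}), and (I) holds.
In the remaining case both sign conditions hold, and (\ref{order}) gives $(\ve-\ve')+(\delta'-\delta)\geq2d$. This proves the claim.

By the symmetry $z\mapsto-z$, we may assume (I). Suppose first that $d>0$.
Shift the up arrows from $a$ to $P$ by $-d$, let the down arrow that left $P$ start at $P-d$, and let the down arrow that left $a'$ start at $a$.
Count and boundary are unchanged, and the energy changes by
\[
-3\alpha_2d(\ve+\ve')(\ve-\ve'-d)-3\beta d(P-a)(P+a')<0,
\]
a contradiction. If $d=0$, equality of momenta at $a$ gives $3\alpha_1\delta^2+3\alpha_2\ve'^2+3\beta a^2=1$. Subtracting this from (\ref{EL}) at $P$, we obtain
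\[
\alpha_2(\ve^2-\ve'^2)+\beta(P-a)(P+a)=0,
\]
which again contradicts (I).
\end{proof}

\begin{proposition}\label{structure-prop}
Let $v=(m_1,m_2)\in\mbbn^2$ and $N=|v|$.
\begin{enumerate}
\item The infimum $\Psi(v)$ is negative and attained, and every minimizer is stable.
If $\zeta_0\leq\dots\leq\zeta_{N-1}$ are the starting points of a minimizer, then its arrows are $\zeta_j\to\zeta_{j+m_2}$, with indices modulo $N$. The up arrows are those with $0\leq j<m_1$.
\item We have $\Psi(kv)=k\Psi(v)$ for $k\in\mbbn$. If $v'\in\mbbn^2$ is not proportional to $v$, then $\Psi(v+v')<\Psi(v)+\Psi(v')$.
\item In a minimizer, peaks are positive and troughs are negative.
\end{enumerate}
\end{proposition}

\begin{proof}
1. In a closed collection, the up arrows and the down arrows have the same total length $\tau$, and
\begin{equation}\label{coercive}
\mce\geq\alpha_1\tau^3/m_1^2-\tau .
\end{equation}
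Translating a cycle until the interval it spans contains $0$ does not increase its energy. So the infimum is attained by compactness.
It is negative, as one sees from a short cycle $0\to\delta\to0$ together with arrows of length zero. A minimizer therefore has arrows of positive length of both types.
It has no arrow of length zero, because we could delete that arrow and cut a longer one of the same type into halves. Hence it is stable.

The end points form the same multiset as the starting points. By Lemma~\ref{stable-lemma}(d), the up arrows start at the lowest $m_1$ points and end at the highest $m_1$ points. By (c), arrows of each type preserve the order. This gives the stated form.

2. If $m_1,m_2$ are coprime, part 1 splits a minimizer for $kv$ into $k$ cycles with count $v$. Together with subadditivity, this proves homogeneity.
Suppose that $\Psi(v+v')=\Psi(v)+\Psi(v')$. Then the union of minimizers for $v$ and $v'$ is a minimizer.
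In it, the arrow leaving a point is determined by that point, by (c) and (d). So every cycle has the same proportion of up arrows as $v+v'$, and $v'$ is proportional to $v$.

3. A minimizer together with its reversal is a minimizer for $2v$. If $P$ is a peak, this union has a down arrow starting at $P$ and an up arrow starting at $-P$. Hence $-P<P$ by (d). Troughs are treated in the same way.
\end{proof}

For coprime $m_1,m_2$, the cycle $z_k=\zeta_{km_2}$ follows the rotation word. Thus (\ref{f-def}) says that
\[
\Psi(v)=|v|f_Q(m_1/|v|).
\]
By (\ref{EL}), the lengths and the points of all minimizers are bounded, locally uniformly in $Q$. Hence $0\geq\Psi(v)\geq-\tau\geq-K\min(m_1,m_2)$.
With Proposition~\ref{structure-prop}, this shows that $f_Q$ extends to a continuous, strictly convex function on $[0,1]$ that vanishes at $0$ and $1$.
The same bounds show that $f_Q(x)$ is locally Lipschitz in $(\alpha_1,\alpha_2,\beta)$, uniformly in $x$. Therefore $x(Q)$ is continuous.
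Finally, rescaling $z$ gives $f_{sQ}=s^{-1/2}f_Q$ for $s>0$.

\subsection{Evaluation of $\kappa$}\label{kappa-subsection}

By homogeneity, we assume $\Lambda=1$ in this section. Let $p=A+C\in(0,1)$, so that $B+C=1-p$.
For a \emph{state} $y=(y^1,y^2)\in\mbbr^2$, let $\xi=py^1+(1-p)y^2$ and $z=y^1-y^2$. The integrand of $\mcc_Q$ is then
\[
q(t,y)=(t-\xi)^2+\Delta z^2 .
\]
An increase of $y^1$ defines an up arrow for $z$, and an increase of $y^2$ defines a down arrow.

\begin{lemma}\label{identity-lemma}
Let $y_0,\dots,y_N$ be states such that each $y_{k+1}$ is obtained from $y_k$ by adding $\delta_k\geq0$ to one coordinate, and $y_N=y_0+(\tau,\tau)$.
Let $s_0,\dots,s_N$ be real numbers, not necessarily ordered, with $s_N=s_0+\tau$. Then
\[
\sum_{k=1}^N\int_{s_{k-1}}^{s_k}(q(t,y_k)-1)dt=\mce+\sum_{k=0}^{N-1}p_k\delta_k(s_k-s_k^*)^2,
\]
where $\mce$ is the energy of the cycle $(z_k)$. Here, with $\bar y=(y_k+y_{k+1})/2$,
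\[
(p_k,s_k^*)=\Big(p,\ \frac{A\bar y^1+C\bar y^2}{A+C}\Big)\ \mbox{ for an up arrow},\qquad
(p_k,s_k^*)=\Big(1-p,\ \frac{C\bar y^1+B\bar y^2}{B+C}\Big)\ \mbox{ for a down arrow}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(t,y)=(t-\xi)^3/3+(\Delta z^2-1)(t-\xi)$. Since $\partial_t\Phi=q-1$ and $\Phi(s_N,y_N)=\Phi(s_0,y_0)$, the left-hand side equals $\sum_{k=0}^{N-1}\{\Phi(s_k,y_k)-\Phi(s_k,y_{k+1})\}$.
Consider an up arrow of length $\delta$. Let $\bar\xi,\bar z$ correspond to $\bar y$, and let $s=s_k-\bar\xi$. The $k$-th term is
\begin{align*}
&\delta(ps^2-2\Delta\bar zs+p\Delta\bar z^2)+\delta^3\Big(\frac{p^3}{12}+\frac{p\Delta}4\Big)-p\delta\\
&\qquad=p\delta\Big(s-\frac{\Delta\bar z}p\Big)^2+\alpha_1\delta^3+\frac\Delta3\Big(p-\frac\Delta p\Big)(z_{k+1}^3-z_k^3)-p\delta .
\end{align*}
We have used $z_{k+1}^3-z_k^3=3\delta\bar z^2+\delta^3/4$ and $p^2+\Delta=A$. The latter identity also gives $\bar\xi+\Delta\bar z/p=s_k^*$.
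For a down arrow, the same formula holds with $(1-p,\alpha_2,-z)$ in place of $(p,\alpha_1,z)$.

Along the cycle, the lengths of each type add up to $\tau$, and the increments of $z^3$ add up to zero. So the linear terms give $-\tau$, and the increments of $z^3$ along the up arrows receive the total coefficient
\[
\frac\Delta3\Big(1-\frac\Delta{p(1-p)}\Big)=\beta,
\]
because $p(1-p)-\Delta=C$.
\end{proof}

A general pattern is not periodic, and its functions $y^l$ need not increase. The next proposition removes both restrictions. We allow slightly different prices for the two components, for use in Theorem~\ref{share-thm}.

\begin{proposition}\label{reduction-prop}
Let $c_1,c_2\geq1/6$ satisfy $(1+2\Delta^{-1/2})|c_1-c_2|\leq1/96$ and
\begin{equation}\label{price}
\Psi(v)+c_1m_1+c_2m_2\geq0\quad\mbox{for all }v\in\mbbz_+^2 .
\end{equation}
Then every pattern satisfies $F:=\mcc_Q-L+c_1M_1+c_2M_2\geq0$.
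\end{proposition}

\begin{proof}
Let $c_-=c_1\wedge c_2$ and $c_+=c_1\vee c_2$.
The \emph{gain} of a state $y$ on an interval is the integral of $1-q(t,y)$ over that interval.
The integrand is positive exactly on the \emph{window} $(\xi-r,\xi+r)$, where $r=\max(1-\Delta z^2,0)^{1/2}$. The gain on the window is $4r^3/3$.
We argue by induction on $M$.

\emph{Step 1: reduction to increasing patterns.}
If the partitions have a common interior point, the pattern splits there into two smaller ones, and $F$ is additive. So assume that there is no such point.
If $y^l$ does not jump at some interior point of its partition, we delete that point.
If $y^l$ jumps downward, then $\xi$ decreases at the jump, and $\mcc_Q$ is a concave function of the time of the jump.
We can then move this time to an adjacent point of the common refinement without increasing $\mcc_Q$. This either reduces $M$ or creates a common point.
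We may therefore assume that all jumps are upward.

Suppose that the gain on the first or the last interval of the common refinement is less than $c_-$. If $M=2$, then $F>0$. Otherwise, removing that interval decreases both $F$ and $M$.
So assume that both gains are at least $c_-$. Then the first and the last state satisfy $4r^3/3\geq c_-$, hence $r\geq1/2$, and their intervals meet their windows.
Consequently, we do not increase $\int(q-1)dt$ by moving the left end of the pattern to the left end of the first window, and the right end to the right end of the last window.

\emph{Step 2: closing the pattern.}
Let $(\xi,z,r)$ describe the last state, and let $(\xi',z',r')$ describe the first state of a translate of the pattern. The value $\xi'$ is at our disposal.
The second of these states can be reached from the first by increasing both coordinates if and only if
\[
\xi'-\xi\geq H:=p\max(z'-z,0)+(1-p)\max(z-z',0).
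\]
If $r+r'\geq H$, take $\xi'=\xi+r+r'$, and make one jump of each type at the time $\xi+r$.
We obtain a cycle with count $(M_1,M_2)$. By Lemma~\ref{identity-lemma}, its energy is at most $\mcc_Q-L$, and (\ref{price}) gives $F\geq0$.

If $r+r'<H$, take $\xi'=\xi+H$. The two states are then joined by a segment along which only one coordinate increases.
For $s\in[\xi,\xi']$, let $r(s)$ be the radius of the window of the state on this segment with center $s$. Since $z$ is affine on the segment, $r\wedge r'\leq r(s)\leq1$.

We fill the gap $(a,b)=(\xi+r,\xi'-r')$ with states from the segment.
As long as $r((a+b)/2)<(b-a)/2$, there is $s\in(a,(a+b)/2)$ with $s-r(s)=a$. We insert this state on its whole window, which lies in the gap, and replace $a$ by $s+r(s)$.
Each insertion gains at least $c_-$ and shortens the gap by at least $1$. So the procedure stops after $k\leq H\leq2\Delta^{-1/2}$ insertions.

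We then insert the state with center $(a+b)/2$, on the concentric interval of length $\ell=\max(b-a,1/4)$.
This interval lies in the window of the state, so the gain is at least $(2/3)(1/2)^2\ell\geq1/24$.
It takes at most $1/8$ from the end of each neighboring window. There $1-q$ is at most twice the distance to that end, so the neighbors lose at most $2/64$ in total. The net gain is at least $1/96$.

The resulting cycle has the $M_1-1$ up arrows and $M_2-1$ down arrows of the pattern, and $k+2$ further arrows. By Lemma~\ref{identity-lemma} and (\ref{price}),
\[
0\leq\Big(\mcc_Q-L-kc_--\frac1{96}\Big)+c_1(M_1-1)+c_2(M_2-1)+(k+2)c_+=F+(k+1)|c_1-c_2|-\frac1{96}\leq F .
\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem~\ref{kappa-thm}.}
The properties of $f_Q$ and $x(Q)$ were shown in Section~\ref{energy-subsection}. Let $c=-f_Q(x(Q))$.
Apply Lemma~\ref{identity-lemma} to a state with $z=0$ on its window, followed by two simultaneous jumps of size $2$. This gives $\Psi(1,1)\leq-4/3$, so $c\geq2/3$.
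Proposition~\ref{reduction-prop} with $c_1=c_2=c$ now yields $s^3\mcc_Q-sL+cM\geq0$ for every pattern and every scale $s>0$.
Minimizing over $s$, we obtain $\kappa(Q)\geq4/(27c^2)$.

For part 2, take a minimizing cycle for $(m_1,m_2)$, lift it to a sequence of states, and let the jumps occur at the times $s_k^*$. We check that these times increase strictly.
This is clear for consecutive jumps of the same type. At a peak $P$, with adjacent lengths $\delta$ and $\ve$, the difference of the two times is
\[
\frac A{A+C}\frac\delta2+\frac B{B+C}\frac\ve2-\Big(\frac A{A+C}+\frac B{B+C}-1\Big)P .
\]
The coefficient in parentheses is smaller than each of the two fractions, and $0<P\leq(\delta+\ve)/2$. So the difference is positive. Troughs are symmetric.

We thus have a periodic pattern with period $\tau$. By Lemma~\ref{identity-lemma}, its cost per period is $\Psi(v)+\tau$.
The energy is a cubic form minus $\tau$, and it is stationary under rescaling of $z$. Hence $\Psi(v)=-2\tau/3$, and
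\[
\frac{M^2\mcc_Q}{L^3}\to\frac{N^2}{3\tau^2}=\frac4{27f_Q(m_1/N)^2}
\]
as the number of periods grows. Letting $m_1/N\to x(Q)$ gives $\kappa(Q)\leq4/(27c^2)$.
\qed

\subsection{The staircase}\label{stair-subsection}

Fix a compact set $\mck\subset\mcq_+$ and $\gamma\in(0,1/2)$. We call $v\in\mbbn^2$ \emph{regular} if $m_1/|v|\in[\gamma,1-\gamma]$, and \emph{primitive} if $m_1,m_2$ are coprime.
In this section $Q\in\mck$, and the constants do not depend on $v$ or on $Q\in\mck$.

\begin{lemma}\label{uniform-lemma}
In a minimizer for a regular $v$, all lengths lie in $[1/K,K]$, and a run of one type has at most $K$ arrows.
Of any two consecutive turning points, at least one has modulus at least $1/K$.
\end{lemma}

\begin{proof}
The upper bounds follow from (\ref{EL}) and Proposition~\ref{structure-prop}.
At a turning point we have $|z|\leq(\delta+\ve)/2$, so (\ref{EL}) gives $\delta+\ve\geq k_0$ for a constant $k_0>0$.
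Since $-\tau\leq\Psi(v)\leq\min(m_1,m_2)\Psi(1,1)$, some up arrow has length at least a constant $k_1>0$.

Let $a\to b$ be an up arrow of length $\delta<\min(k_0/2,k_1)$. The next arrow is either an up arrow of length $\delta$ or a down arrow of length greater than $\delta$.
Delete $a\to b$ and let the next arrow start at $a$. This costs at most $K\delta$. Then cut the long up arrow into halves, which saves at least $3\alpha_1k_1^3/4$.
Stability gives $\delta\geq1/K$. Down arrows are symmetric, and the last assertion follows from the lower bound on lengths.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{stair-thm}, part 1.}
We first observe that, in a stable family, two strings of $N$ consecutive arrows differ by at most one in their numbers of up arrows.
Otherwise, after interchanging the strings if necessary, there are positions $i<j$ at which the first string goes up and the second goes down, while the types agree in between.
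By Lemma~\ref{stable-lemma}(d), the first string is above the second after step $i$. By (c), it is still above before step $j$. This contradicts (d).

Let $x=m_1/N$ with $v=(m_1,m_2)$ and $N=|v|$, and let $v_k^\pm=kv\pm(1,-1)$. Then
\[
\Psi(v_k^+)+\Psi(v_k^-)-\Psi(2kv)\to f_Q'(x+)-f_Q'(x-)\quad(k\to\infty).
\]
Suppose that this limit is zero, and take minimizers for $v_k^\pm$. Their cycles have proportions $x\pm1/(kN)$ of up arrows, so their numbers of arrows tend to infinity.
By averaging, the first minimizer contains $N$ consecutive arrows with at least $m_1+1$ up arrows, and the second contains $N$ consecutive arrows with at most $m_1-1$.

Number the arrows from the beginning of these strings, and pass to a subsequence along which every vertex converges. By Lemma~\ref{uniform-lemma}, we obtain two infinite paths with positive lengths and bounded runs.
Their union is stable. Indeed, suppose that a finite replacement lowers its energy. In the union of the two minimizers, move the finitely many vertices involved to their limits, at a cost $o(1)$, and make the replacement.
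For large $k$, this gives a closed collection with count $2kv$ and energy less than $\Psi(2kv)$, which is impossible.
The two limiting strings now contradict our first observation.
\qed

~

A primitive $w\in\mbbn^2$ has a unique decomposition $w=v+v'$, up to order, with $v,v'\in\mbbz_+^2$ and $|\det(v,v')|=1$. Let
\[
D(w)=\Psi(v)+\Psi(v')-\Psi(w)\geq0 .
\]

\begin{lemma}\label{defect-lemma}
We have $D(w)\leq K\lambda^{|w|}$ for every regular primitive $w$.
\end{lemma}

\begin{proof}
Let $w=(m_1,m_2)$. We may assume that $N=|w|$ is large.
In a minimizer for $w$, let $z_k=\zeta_{km_2}$ and $z_k'=\zeta_{km_2-1}$.
The arrows leaving $z_k$ and $z_k'$ have different types only if $km_2\equiv0$ or $km_2\equiv m_1$ modulo $N$. So they have the same type $\iota_k$ for $1\leq k\leq N-2$.

Let $y_k=z_k-z_k'$. Subtracting the equations for the momenta at $z_k$ and at $z_k'$, we obtain
\begin{equation}\label{jacobi}
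a_{k-1}(y_k-y_{k-1})+a_k(y_k-y_{k+1})+d_ky_k=0\quad(2\leq k\leq N-2),
\end{equation}
where $a_k=3\alpha_{\iota_k}(|z_{k+1}-z_k|+|z_{k+1}'-z_k'|)$, and where $d_k=3\beta(|z_k|+|z_k'|)$ at turning points and $d_k=0$ elsewhere. Here we have used the signs of the peaks and troughs.
Lemmas~\ref{uniform-lemma} and~\ref{walk-lemma} give $|y_k|\leq K\lambda^N$ for $k=\lfloor N/2\rfloor$.

For this $k$, exchange the starting points of the arrows leaving $z_k$ and $z_k'$. The lengths remain positive, and the energy changes by at most $K\lambda^N$.
The cycle splits into two cycles. Each of them comes from a path between two adjacent indices of $(\zeta_j)$.
An up arrow adds $m_2$ to the index and a down arrow subtracts $m_1$, so the count $v$ of either cycle satisfies $|\det(v,w)|=1$.
Hence $\Psi(v)+\Psi(w-v)\leq\Psi(w)+K\lambda^N$.
\end{proof}

Let $x<x'$ be consecutive Farey fractions of order $N$ in $[\gamma,1-\gamma]$, and let $v,v'$ be the corresponding primitive vectors.
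Then $|v|,|v'|\leq N<|v|+|v'|$ and $x'-x=1/(|v||v'|)$. Let
\[
s_Q=|v||v'|(f_Q(x')-f_Q(x))
\]
be the slope of the chord. We have $\Psi(v'+kv)-k\Psi(v)=\Psi(v')-\sum_{j=1}^kD(v'+jv)$, and the left-hand side tends to $|v'|f_Q(x)+f_Q'(x+)/|v|$ as $k\to\infty$.
This and the symmetric calculation give
\begin{equation}\label{slopes}
f_Q'(x+)=s_Q-|v|\sum_{j=1}^\infty D(v'+jv),\qquad f_Q'(x'-)=s_Q+|v'|\sum_{j=1}^\infty D(v+jv').
\end{equation}
By Lemma~\ref{defect-lemma}, the one-sided derivatives of $f_Q$ at a rational point are therefore continuous in $Q$. Moreover,
\begin{equation}\label{small-slope}
f_Q'(x+)\leq0\leq f_Q'(x'-)\quad\Longrightarrow\quad|s_Q|\leq KN\lambda^N .
\end{equation}

\begin{lemma}\label{analytic-lemma}
Let $t\mapsto Q_t\in\mck$ be real analytic near $t_0$. There is $r>0$ such that, for every rational $x\in[\gamma,1-\gamma]$, the function $t\mapsto f_{Q_t}(x)$ extends holomorphically to $|t-t_0|<10r$, with modulus at most $K$.
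\end{lemma}

\begin{proof}
Let $\mce(z,t)$ be the cubic polynomial in $z\in\mathbb{C}^N$ that appears in (\ref{f-def}).
At a real minimizer, its Hessian is the periodic operator in (\ref{jacobi}) with $z'=z$. The same formula holds on the convex set where all lengths and peaks are positive and all troughs are negative, and the Hessian is positive definite there.
By Proposition~\ref{structure-prop}, all minimizers lie in this set. Hence, for real $t$, the minimizer is unique, and it is continuous in $t$ by compactness.

Let $z^0$ be the minimizer at $t_0$, and let $H$ be the Hessian there. Lemmas~\ref{uniform-lemma} and~\ref{walk-lemma} give $\|H^{-1}\|_{\infty\to\infty}\leq K$.
Each component of $\partial_z\mce$ is a quadratic polynomial in at most three coordinates, with coefficients that are holomorphic and uniformly bounded near $t_0$.
So there are $r,r'>0$, independent of $x$, such that for $|t-t_0|<10r$ the map
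\[
z\mapsto z-H^{-1}\partial_z\mce(z,t)
\]
is a $1/2$-contraction of the complex ball $\|z-z^0\|_\infty\leq r'$ into the ball of radius $3r'/4$. Its fixed point $z(t)$ is holomorphic.
For real $t$, the minimizer equals $z(t)$ as long as it lies in the larger ball, and by continuity it cannot leave that ball.
Thus $\mce(z(t),t)/N$ is the required extension.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{stair-thm}, part 2.}
Write $f_t=f_{Q_t}$ and $x_t=x(Q_t)$. Let $I\setminus Z$ be the set of $t$ such that $x_t$ is rational and $f_t'(x_t-)<0<f_t'(x_t+)$.
By continuity of the one-sided derivatives, this set is open and $x_t$ is locally constant on it.

Let $x$ be a rational number with $x_{t_1}<x<x_{t_2}$ for some $t_1,t_2\in I$. The continuous function $t\mapsto f_t'(x-)+f_t'(x+)$ is positive at $t_1$ and negative at $t_2$.
At a zero of this function, part 1 gives $f_t'(x-)<0<f_t'(x+)$. Hence $x_t=x$ on an interval.

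It remains to estimate $Z$. Fix $t_0\in I$. Choose $\mck$ and $\gamma$ so that $Q_t\in\mck$ and $x_t\in[2\gamma,1-2\gamma]$ near $t_0$. Let $J=[t_0-r,t_0+r]$, where $r$ is as in Lemma~\ref{analytic-lemma} and sufficiently small.
We claim that $Z\cap J$ has dimension zero if $x_t$ is not constant on $J$.

Take $t_1,t_2\in J$ with $x_{t_1}<x_{t_2}$. For large $N$, each Farey interval of order $N$ in $[\gamma,1-\gamma]$ lies to the right of $(2x_{t_1}+x_{t_2})/3$ or to the left of $(x_{t_1}+2x_{t_2})/3$.
By strict convexity, its chord slope $s(t)=s_{Q_t}$ satisfies $|s(t_1)|\vee|s(t_2)|\geq\eta$, with $\eta>0$ independent of the interval and of $N$.
By Lemma~\ref{analytic-lemma}, $s$ is holomorphic and bounded by $KN^2$ on $|t-t_0|<10r$.
Lemma~\ref{cartan-lemma}, centered at $t_1$ or $t_2$, now covers the set $\{t\in J;|s(t)|\leq KN\lambda^N\}$ by at most $K\log N$ intervals of length $K\exp(-N/(K\log N))$.

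Every $t\in Z\cap J$ satisfies the hypothesis of (\ref{small-slope}) for one of these Farey intervals. Indeed, either $x_t$ is interior to such an interval, or $x_t$ is a Farey fraction at which a one-sided derivative of $f_t$ vanishes.
So $Z\cap J$ is covered by $KN^2\log N$ intervals of the above length. Letting $N\to\infty$ proves the claim.

Finally, suppose that $x_t$ equals an irrational constant on an open subinterval of $I$. A maximal such subinterval has an end point $t_0\in I$, and the claim at $t_0$ gives a contradiction.
Hence, on each $J$, either the claim applies or $x_t$ is a rational constant $x$.
In the second case, we remove the interior of $J$ from $Z$. The remaining set is relatively closed, and $x_t$ is rational and locally constant on its complement.
It is covered by countably many sets $Z\cap J$ to which the claim applies, so it has dimension zero.
\qed

\subsection{Proofs of the remaining results}\label{rest-subsection}

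\noindent{\bf Proof of Corollary~\ref{risk-cor}.}
Given $\Pi$, the experiment is a Gaussian shift with information $\mci(\Pi)$.
The maximum likelihood estimator and Gaussian priors of growing variance show that the minimax risk is $E[1/\mci(\Pi)]$.
This is at least $1/(\mci_n^c-E[\mcl(\Pi)])$, with equality for deterministic $\Pi$. Theorem~\ref{bound-thm} completes the proof.
\qed

~

\noindent{\bf Proof of Theorem~\ref{share-thm}.}
By symmetry, let $l=1$. Let $\mck\subset\mcq_+$ be a compact set containing $\{Q_t;\varphi(t)\neq0\}$.
For $Q\in\mck$ and small real $\chi$, let $c_\chi$ be the maximum of $-f_Q(x)/(1+\chi x)$ over $[0,1]$, attained at $x^\chi(Q)$.
Since $f_Q(x)$ is jointly continuous and has a unique minimum point, $x^\chi(Q)\to x(Q)$ as $\chi\to0$, uniformly on $\mck$.

After normalizing $\Lambda=1$, the prices $c_1=(1+\chi)c_\chi$ and $c_2=c_\chi$ satisfy the assumptions of Proposition~\ref{reduction-prop} for all small $\chi$, uniformly on $\mck$.
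Also $c_\chi\leq|f_Q(x(Q))|/(1+\chi x^\chi(Q))$. Rescaling as in the proof of Theorem~\ref{kappa-thm}, we find that every pattern satisfies
\begin{equation}\label{tilted}
\mcc_Q\geq\frac{\kappa(Q)(1+\chi x^\chi(Q))^2L^3}{(M+\chi M_1)^2}.
\end{equation}

Let $a_n$ and $a_n'$ be the two terms whose difference appears in the theorem.
Repeat the proof of (\ref{holder}), using (\ref{tilted}) with $\chi_k=\chi\varphi(t_k)$ on the cells where $\varphi(t_k)\neq0$. We obtain
\[
\sum_kE[\mcl_k]\geq\frac{\big(\sum_k\kappa_k^{1/3}(1+\chi_kx^{\chi_k}(Q_{t_k}))^{2/3}\eta_n\big)^3}{n^2(1+\chi a_n+K\gamma+K\omega(\eta))^2},
\]
where $\omega$ is now also a modulus of continuity of $\varphi$, and where $\chi_kx^{\chi_k}(Q_{t_k})$ is read as $0$ if $\chi_k=0$.
Take any subsequence along which $a_n\to a$, $a_n'\to a'$, and $\bar\kappa_n$ converges; its limit is positive.
Use (\ref{unfreeze}) and the optimality of $\Pi_n$, and let $n\to\infty$, $\eta\to0$ and $\gamma\to0$. This gives
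\[
(1+\chi a)^2\geq\Big(1+\frac23\chi a'+o(\chi)\Big)^3\quad(\chi\to0).
\]
Since $\chi$ may have either sign, $a=a'$.
\qed

~

\noindent{\bf Proof of Proposition~\ref{negative-prop}.}
For $C=0$, the least cost for given $M_1,M_2$ is $L^3(A/M_1^2+B/M_2^2)/12$, and we optimize over $M_1/M_2$.

Let $C<0$. By rescaling, $c:=(4/(27\kappa(Q)))^{1/2}$ is the supremum of $(L-\mcc_Q)/M$ over all patterns, and $c\geq2/(3\sqrt\Lambda)$ by (\ref{four}).
Among patterns with at most $M$ intervals, $L-\mcc_Q$ attains its maximum. Indeed, along a maximizing sequence $L$ is bounded, and so are the values of $y^l$ on intervals that do not shrink to a point; we then pass to a subsequence and use Fatou's lemma.
Splitting a maximizer at the common interior points gives maximizers for smaller sizes. It therefore suffices to take the supremum over maximizers without common interior points.

Consider such a maximizer. Varying its two ends gives $e^\top Qe=1$ there, so $|e_{0+}^1|$ and $|e_{L-}^1|$ are at most $\sqrt{B/\Delta}$.
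Now add a small $s$ to all values of $y^1$ and to all its jump times $u_i$. This replaces $e_t^1$ by $e_{t-s}^1$, where $e^1$ is extended with slope one outside $[0,L]$.
Let $d=e_{L-}^1-e_{0+}^1$, and let $\delta_i$ be the jumps of $y^1$, so that $\sum_i\delta_i=L-d$.
The second derivative of $\int_0^L(e_{t-s}^1)^2dt$ at $s=0$ is $2d$.
The first derivative of $\int_0^Le_{t-s}^1e_t^2dt$ is $\sum_i\delta_ie_{u_i+s}^2-\int_0^Le_t^2dt$, where $e^2$ denotes the second component. Since $e^2$ has slope one near each $u_i$, the second derivative is $L-d$.
Optimality gives $2Ad+2C(L-d)\geq0$, and hence
\[
L\leq L_0:=2(1+A/|C|)\sqrt{B/\Delta}.
\]
Thus $(L-\mcc_Q)/M\leq L_0/M$ for these maximizers. The supremum $c$ is therefore attained, with $M\leq L_0/c$.
\qed

~

\noindent{\bf Proof of the claims in Section~\ref{example-subsection}.}
If $A=B$, then $f_Q(x)=f_Q(1-x)$, and strict convexity gives $x(Q)=1/2$.
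For $v=(1,1)$ and arrows of length $\delta$, the best cycle has vertices $\pm\delta/2$ and energy $(2\alpha_1+\beta/4)\delta^3-\delta$.
Hence $\kappa(Q)=8\alpha_1+\beta=(2A-C)/3$, which is (\ref{symmetric}). The times $s_k^*$ have spacing $\delta/2$.

In general, (\ref{coercive}) gives $f_Q(x)^2\leq4x^2/(27\alpha_1)$, so $x(Q)^2\geq\alpha_1/\kappa(Q)$.
In Example~\ref{stair-example}, both $\alpha_1$ and $\kappa(Q_t)$ tend to $1/12$ as $t\downarrow0$. Therefore $x(Q_t)\to1$. The limit at $\pi/2$ follows by symmetry.
\qed

\appendix
\section{Appendix}

\begin{lemma}\label{walk-lemma}
Let $K_0\in\mbbn$, $a_k\in[1/K_0,K_0]$ and $d_k\in[0,K_0]$ for $k\in\mbbz$. Suppose that any $K_0$ consecutive integers include one with $d_k\geq1/K_0$. Let
\[
(Hy)_k=a_{k-1}(y_k-y_{k-1})+a_k(y_k-y_{k+1})+d_ky_k .
\]
Then there are $K>0$ and $\lambda\in(0,1)$, depending only on $K_0$, with the following properties.
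Every bounded $y$ satisfies $\|y\|_\infty\leq K\|Hy\|_\infty$.
If $(Hy)_k=0$ for $|k|<R$, then $|y_0|\leq K\lambda^R(|y_{-R}|+|y_R|)$.
\end{lemma}

\begin{proof}
Write $y_k=(\mathsf{P}y)_k+(Hy)_k/(a_{k-1}+a_k+d_k)$. Here $\mathsf{P}$ is the transition operator of a nearest-neighbor walk that is killed at $k$ with probability $d_k/(a_{k-1}+a_k+d_k)$.
From any point, the probability of being killed within $K_0$ steps is bounded below. So $\|\mathsf{P}^j\|_{\infty\to\infty}\leq K\lambda^j$, and summation over $j$ proves the first assertion.
For the second, $y_0$ is the expected value of $y$ at the first visit to $\{-R,R\}$, counted as zero if the walk is killed earlier. This visit takes at least $R$ steps.
\end{proof}

The last lemma is a simple form of the classical minimum modulus estimate; see~\cite{Levin}.

\begin{lemma}\label{cartan-lemma}
Let $s$ be holomorphic near the disc $|z|\leq8$. Suppose that $|s|\leq R$ on this disc, $|s(0)|\geq\eta>0$ and $R\geq2\eta$. Let $k_0=\log_2(R/\eta)$ and $0<\epsilon<\eta^9R^{-8}$.
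Then $\{|z|\leq2;|s(z)|\leq\epsilon\}$ is covered by at most $k_0$ closed discs of radius $(\epsilon R^8\eta^{-9})^{1/k_0}$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_k$ be the zeros of $s$ in $|z|\leq4$. Jensen's formula gives $k\leq k_0$.
Write $s(z)=\psi(z)\prod_j(z-z_j)$. The maximum principle gives $|\psi|\leq R$, and $|\psi(0)|\geq4^{-k}\eta\geq\eta^3/R^2$.
The function $\log(R/|\psi|)$ is nonnegative and harmonic in $|z|<4$. Harnack's inequality therefore gives $|\psi(z)|\geq\eta^9/R^8$ for $|z|\leq2$.
If also $|s(z)|\leq\epsilon$, then $\prod_j|z-z_j|\leq\epsilon R^8\eta^{-9}<1$. So $k\geq1$, and $z$ lies within the stated distance of some $z_j$.
\end{proof}

\end{document}
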